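\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\lm}{\lambda_{\mathcal M}}
\newcommand{\F}{\mathcal F}
\newcommand{\Lp}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\eop}{\hfill{\small$\blacksquare$}}

\begin{document}

\title{\LARGE\bf Consensus and Manipulability of Interactive Lagrangian Systems: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained analysis of Wang's adaptive controller for Lagrangian systems that communicate over a switching directed graph with bounded time-varying delays. As in the original argument, the graph is uniformly jointly rooted and the regressors are bounded in the configuration. Consensus follows from one elementary estimate for delayed averaging and one use of Barbalat's lemma, with no dwell time and no continuity of the delays. The accompanying claim of infinite manipulability is false as stated, since gravity adaptation can cancel the integrator on which it rests. We prove that the $\Lp_2$-gain from torque to displacement is infinite if the operator acts on a root system that is a serial arm with a revolute joint or that has a gravity-free direction. The gain from torque to velocity is finite, in the energy-to-peak sense for all bounded delays and in the $\Lp_2$ sense for delays that act boundedly on $\Lp_2$. For the latter delays, the infinite manipulability therefore has degree one.
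\end{abstract}

\section{Introduction}

A group of robots guided by a human operator has two tasks. Its members should agree on a common position, and the operator should be able to move that position with little effort. Bilateral teleoperation is the case of two robots. There, scattering and wave variables accommodate any constant delay \cite{AS,NS}, whereas designs for time-varying delay have typically used information on the delay to select the gains (see, e.g., \cite{Nuno,APT}).

Wang \cite{Wang} proposed a dynamic feedback that needs no such information. The main theorem of that paper \cite[Theorem~4]{Wang} allows parametric uncertainty, switching directed topologies, and bounded, piecewise uniformly continuous delays. It asserts consensus in free motion and infinite manipulability with degree one. The proof of consensus starts from the convergence theorem of \cite{MPA}, passes to exponential convergence, and applies two input-output lemmas from a companion paper. Since the input to the network contains the derivative of the sliding vector, the proof then shows that this derivative tends to zero, through a chain of piecewise uniform continuity statements and a generalized Barbalat lemma. A later analysis of related controllers takes a similar route \cite{WRC}.

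Delayed averaging itself is well understood. Contraction of the diameter is studied in \cite{Moreau}, and its robustness to disturbances, without delay, in \cite{SJ}. Measurable weights and delays, and the associated differential inequalities, are treated in \cite{PC20,PC23} under weaker connectivity conditions than ours. For Lagrangian networks without delay, an argument by input-to-state stability occurs in \cite{Mei}. Absorbing a differentiated input into the state is also a known device (see \cite[eq.~(47)]{WLJ} and the degree reduction in \cite{WRC}).

In this paper, we combine these ideas into a proof that quotes no consensus theorem and none of the lemmas of \cite{Wang}. After multiplication by an exponential, a nonnegative solution of the averaging inequality is nondecreasing, and a delayed value of a nondecreasing function is bounded below by its value at the largest delay. This handles the delays, the switching, and the input together. The derivative of the sliding vector never has to converge. We thus obtain the consensus assertion in full, and extend it to measurable delays and square-integrable external torques.

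For manipulability, \cite{Wang} bounds the gain from above by an infinite quantity, which does not show that the gain is infinite. In fact the assertion fails for two masses on vertical rails (Sec.~VI), so it cannot be proved as stated. We prove that the gain is infinite under a condition on the gravity regressor of the handled system, which every serial arm with a revolute joint satisfies. The proof drags that system slowly and applies the same estimate again. Under this condition, we obtain degree one for the $\Lp_2$-gain when the delays act boundedly on $\Lp_2$. For arbitrary bounded delays, we obtain degree one for the energy-to-peak gain when the network starts at rest and the handled system has a gravity-free direction.

\section{Preliminaries}

For a stacked vector we write $|x|=\max_i|x_i|$, where $|x_i|$ is the Euclidean norm. The $\Lp_p$ norm on $[0,t]$ is $\|\cdot\|_{p,t}$. The letter $c$ stands for positive constants that do not depend on time, initial data, or inputs. Differential equations and inequalities hold almost everywhere.

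\subsection{Dynamics of the Lagrangian Systems}

Consider $n$ systems
\begin{equation}\label{plant}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i+\tau_{h,i}
\end{equation}
with configuration $q_i\in\mathbb R^m$, control torque $\tau_i$, and locally square-integrable external torque $\tau_{h,i}$. We assume the following usual properties (see, e.g., \cite{SHV}).

\emph{Property 1:} $M_i=M_i^T\ge m_0I$ for a constant $m_0>0$.

\emph{Property 2:} $\dot M_i-2C_i$ is skew-symmetric.

\emph{Property 3:} For a constant vector $\vartheta_i$,
\[
M_i(q_i)\dot\zeta+C_i(q_i,\dot q_i)\zeta+g_i(q_i)=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i .
\]

\emph{Property 4:} The regressor $Y_i$ is a polynomial in $(\dot q_i,\zeta,\dot\zeta)$ whose coefficients are bounded, locally Lipschitz functions of $q_i$.

The substance of Property 4 is boundedness in $q_i$, which holds for arms with revolute joints only. It is not listed in \cite{Wang}, but it is used there to bound the acceleration without a bound on the position, and it is invoked explicitly in \cite{WRC}. By Property 3, it makes $M_i$ bounded, and $C_i$ bounded whenever $\dot q_i$ is.

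\subsection{Interaction Graphs and Delays}

System $i$ receives data from system $j$ with weight $w_{ij}(t)\ge0$ and delay $T_{ij}(t)$, where $w_{ii}=T_{ii}=0$. Define
\[
(\F x)_i(t)=\sum_j w_{ij}(t)\,[x_j(t-T_{ij}(t))-x_i(t)].
\]
A root of a directed graph is a vertex to which every other vertex has a directed path.

\emph{Assumption 1:} The weights and delays are measurable, $\sum_jw_{ij}\le d$ with $d>0$, and $0\le T_{ij}\le h$. There are $T_c>0$ and $\eta\in(0,1]$ such that, for every $t\ge0$, the graph $\G_t$ with edge set $\{(i,j):\int_t^{t+T_c}w_{ij}\ge\eta\}$ has a root.

The hypotheses of \cite[Theorem~4]{Wang} imply Assumption 1. There, finitely many weighted graphs alternate with dwell time $T_D$, and time is divided into intervals, of length at most $T_1$ say, on each of which the union graph has a root. Take $T_c=2T_1$ and $\eta=\min\{1,w_{\min}T_D\}$, where $w_{\min}$ is the least positive weight. A common root of those union graphs is a root of every $\G_t$.

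We call the delays \emph{regular} if
\begin{equation}\label{regular}
\|f(\cdot-T_{ij}(\cdot))\|_{2,t}\le c\|f\|_{2,t}
\end{equation}
for all $i,j,t$ and all $f$ that vanish at negative times. By a change of variable, this holds if each $T_{ij}$ is continuously differentiable with $\dot T_{ij}\le\text{const}<1$ between uniformly separated jumps. Constant delays and the delays simulated in \cite{Wang} are examples. Regularity is assumed only where we say so.

\subsection{An Input-State Property of Delayed Averaging}

\emph{Lemma 1:} Let Assumption 1 hold, and let $\dot x=\F x+u$ for $t\ge0$, with $u$ locally integrable and $x$ bounded and Borel on $[-h,0]$. Denote by $D(t)$ the diameter of the set $\{x_i(\sigma):1\le i\le n,\ t-h\le\sigma\le t\}$. Then, for a constant $\rho>0$,
\begin{equation}\label{iss}
D(t)\le c\,e^{-\rho t}D(0)+c\int_0^te^{-\rho(t-\sigma)}|u(\sigma)|\,d\sigma .
\end{equation}

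\emph{Proof:} By projecting onto unit vectors, we may take the $x_i$ to be scalar. Fix $a\ge0$. We first consider any $\psi$ that is nonnegative on $[a-h,a]$ and satisfies $\dot\psi\ge\F\psi$ afterwards, that is,
\begin{equation}\label{super}
\dot\psi_i+d\psi_i\ge\Big(d-\sum_jw_{ij}\Big)\psi_i+\sum_jw_{ij}\psi_j(t-T_{ij}).
\end{equation}
The coefficients on the right are nonnegative and sum to $d$. If $\nu$ is the maximum of the negative parts of the $\psi_i$ on $[a,b]$, then (\ref{super}) gives $\dot\psi_i+d\psi_i\ge-d\nu$ there, and so $\nu\le(1-e^{-d(b-a)})\nu$. Hence $\psi\ge0$. By (\ref{super}) again, $\Psi_i(t)=e^{d(t-a)}\psi_i(t)$ is nondecreasing for $t\ge a$, and
\[
\dot\Psi_i(t)\ge w_{ij}(t)\Psi_j(t-h),\qquad t\ge a+h .
\]
With $a_r=a+r(h+T_c)$, integration yields
\begin{equation}\label{edge}
\Psi_i(a_{r+1})\ge\eta\Psi_j(a_r)\quad\text{for each edge $(i,j)$ of }\G_{a_r+h}.
\end{equation}

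Let $N=n^2$. Some vertex $k$, independent of $\psi$, is a root of at least $n$ of the graphs $\G_{a_r+h}$, $0\le r<N$. The sets $S_r=\{i:\Psi_i(a_r)\ge\eta^r\psi_k(a)\}$ contain $k$ and are nested increasingly. If $k$ is a root of $\G_{a_r+h}$ and some vertex lies outside $S_r$, then a path from that vertex to $k$ has an edge entering $S_r$, and (\ref{edge}) makes $S_{r+1}$ strictly larger. Thus $S_N$ contains every vertex. With $L=N(h+T_c)+h$ and $\delta=\eta^Ne^{-dL}$, we obtain
\begin{equation}\label{spread}
\psi_i(t)\ge\delta\psi_k(a)\quad\text{for all $i$ and }t\in[a+L-h,a+L].
\end{equation}

Now let $\underline x$ and $\overline x$ be the infimum and supremum of all the $x_i$ on $[a-h,a]$. Put $U(t)=\int_a^{\max\{t,a\}}|u|$ and
\[
\psi_i^+=x_i-\underline x+U,\qquad\psi_i^-=\overline x-x_i+U .
\]
Both functions are of the kind just considered, because $U$ is nondecreasing and $\dot U\ge|u_i|$ for $t>a$. Their nonnegativity gives $D(t)\le D(a)+2U(t)$ for $t\ge a$. Since $\psi_k^+(a)+\psi_k^-(a)=D(a)$, adding the two instances of (\ref{spread}) gives
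\[
D(a+L)\le(1-\delta)D(a)+2U(a+L).
\]
Iteration over $a=0,L,2L,\dots$ proves (\ref{iss}) with $e^{-\rho L}=1-\delta$ and $c=2e^{2\rho L}$. \eop

\emph{Remark 1:} We claim no novelty for the statement of Lemma 1, which belongs to the line of work in \cite{Moreau,SJ,PC20,PC23}. Selecting a recurrent root and growing a set from it is a standard argument (see, e.g., \cite{CMA}).

\section{Manipulability and Its Degree}

The damped unit mass $\ddot y+\dot y=f$ illustrates the notion. The gain from $f$ to the velocity is finite, and one integration makes the gain from $f$ to the position infinite. In \cite[Definition~1]{Wang}, degree one means that the gain is infinite solely because of one pure integration, and any standard input-output gain may be used. We make this precise as follows.

\emph{Definition 1:} Fix the initial data and $p\in\{2,\infty\}$. A mapping $f\mapsto y$ has finite $\Lp_2\mapsto\Lp_p$ gain if there are $\gamma$ and $\beta$ such that
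\[
\|y\|_{p,t}\le\gamma\|f\|_{2,t}+\beta\qquad\text{for all $f$ and $t$.}
\]
Otherwise the system is \emph{infinitely manipulable} for this gain. It is so \emph{with degree one} if, in addition, the same gain of $f\mapsto\dot y$ is finite.

The case $p=2$ is the $\Lp_2$-gain, with which \cite{Wang} calculates. The case $p=\infty$ is the energy-to-peak gain, which measures how far a given input energy can move the output.

\section{Consensus and Manipulability of Networked Lagrangian Systems}

\subsection{The Closed-Loop System}

Let $\alpha,\lm>0$, and let $K_i$ and $\Gamma_i$ be symmetric positive definite. With $\xi_i=\dot q_i+\alpha q_i$ and $s_i=\dot q_i-z_i$, the controller of \cite{Wang} is
\begin{align}
\dot z_i&=-\alpha\dot q_i+\lm s_i+(\F\xi)_i\label{z}\\
\tau_i&=-K_is_i+Y_i\hat\vartheta_i,\qquad\dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i\label{ctrl}
\end{align}
where $Y_i=Y_i(q_i,\dot q_i,z_i,\dot z_i)$. The history of $\xi$ on $[-h,0)$ is any bounded Borel function, and we set $s=0$ at negative times. With $\Delta\vartheta_i=\hat\vartheta_i-\vartheta_i$, the closed loop consists of the adaptation law and
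\begin{align}
\dot\xi&=\F\xi+\lm s+\dot s\label{net}\\
M_i\dot s_i+C_is_i+K_is_i&=Y_i\Delta\vartheta_i+\tau_{h,i}.\label{s}
\end{align}
We say that the network \emph{starts at rest} if, for some $q^0$ and all $i$, we have $q_i(0)=q^0$, $\dot q_i(0)=z_i(0)=0$, $\Delta\vartheta_i(0)=0$, and $\xi_i=\alpha q^0$ on $[-h,0)$.

The next lemma bounds the linear part (\ref{net}) in terms of $s$ alone. Define
\begin{align*}
\mu(t)&=\max_{i,j}|s_j(t-T_{ij})|\ \ge\ |s(t)|\\
E(t)&=\max_{i,j}\big\{|z_i|,\,|\dot z_i|,\,|\dot q_i|,\,|q_i-q_j|,\,|\xi_j(t-T_{ij})-\xi_i|\big\}.
\end{align*}

\emph{Lemma 2:} Let Assumption 1 hold. Let $s$ be locally absolutely continuous on $[0,\infty)$, let $\xi=\dot q+\alpha q$ satisfy (\ref{net}), and put $z=\dot q-s$. Then, for a constant $\rho>0$,
\begin{equation}\label{E}
E(t)\le c\Big[E_0e^{-\rho t}+\mu(t)+\int_0^te^{-\rho(t-\sigma)}\mu(\sigma)\,d\sigma\Big]
\end{equation}
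where $E_0$ depends only on the initial data and is zero at rest. In particular, $E$ is bounded if $s$ is bounded, and $E\to0$ if $s\to0$.

\emph{Proof:} The vector $x=\xi-s$ satisfies
\[
\dot x=\F x+u,\qquad u=\lm s+\F s,\qquad|u|\le c\mu .
\]
Lemma 1, in which we may take $\rho<\alpha$, bounds its diameter $D$ as in (\ref{E}) with $E_0=D(0)+|z(0)|$. The same bound follows for $|\xi_j(t-T_{ij})-\xi_i|\le D+2\mu$. It passes to $z_i$ and $\dot z_i$ through the stable filter
\[
\dot z_i=-\alpha z_i+(\lm-\alpha)s_i+(\F\xi)_i ,
\]
and then to $\dot q_i=z_i+s_i$ and $\alpha(q_i-q_j)=x_i-x_j-z_i+z_j$. \eop

\subsection{The Main Result}

As in \cite{Wang}, the output is the increment
\[
y=q_c-q_c(0)-\dot q_c(0)/\alpha,\qquad q_c=\frac1n\sum_iq_i .
\]
Let $G_i(q)=Y_i(q,0,0,0)$ be the gravity regressor. For the lower bound on the gain, we ask the following of the handled system $\kappa$.

\emph{Assumption 2:} There are a unit vector $v$ and continuous functions $A$ and $B$ such that, for all $q\in\mathbb R^m$ and $r\in\mathbb R$,
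\[
G_\kappa(q+rv)^Tv=A(q)\cos r+B(q)\sin r .
\]

We call $v$ \emph{gravity-free} if $A=B=0$. Assumption 2 also holds for any serial arm with the usual inertial parameters and a revolute joint, with $v$ the coordinate direction of that joint. Indeed, the coefficient of each parameter in the potential energy is affine in the cosine and sine of the joint angle, and $G_\kappa^Tv$ lists the derivatives of these coefficients with respect to that angle.

\emph{Theorem 1:} Suppose that Properties 1--4 and Assumption 1 hold. Then, for all initial data, the system (\ref{plant}) under the controller (\ref{z}), (\ref{ctrl}) has the following properties.
\begin{enumerate}
\item If $\tau_h\in\Lp_2$, and in particular in free motion, then $q_i-q_j\to0$ and $\dot q_i\to0$ for all $i,j$.
\item The mapping $\tau_h\mapsto\dot y$ has finite energy-to-peak gain. If the delays are regular, it also has finite $\Lp_2$-gain.
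\item Let the external torque act only on a system $\kappa$ that is a root of every $\G_t$ and satisfies Assumption 2. Then $\tau_{h,\kappa}\mapsto y$ has infinite $\Lp_2$-gain. If $v$ is gravity-free and the network starts at rest, its energy-to-peak gain is infinite as well.
\end{enumerate}
Thus, in the setting of 3), the manipulability is infinite with degree one for the $\Lp_2$-gain if the delays are regular. In the gravity-free case from rest, it is infinite with degree one for the energy-to-peak gain, whatever the bounded delays.

\emph{Proof:} Following Slotine and Li \cite{SL}, let
$V_i=\frac12s_i^TM_is_i+\frac12\Delta\vartheta_i^T\Gamma_i^{-1}\Delta\vartheta_i$. By (\ref{ctrl}), (\ref{s}), and Property 2,
\[
\dot V_i=-s_i^TK_is_i+s_i^T\tau_{h,i}\le-\tfrac12s_i^TK_is_i+\tfrac12\tau_{h,i}^TK_i^{-1}\tau_{h,i}
\]
and therefore
\begin{multline}\label{energy}
\|s_i\|_{2,t}+\|s_i\|_{\infty,t}+\|\Delta\vartheta_i\|_{\infty,t}\\
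\le c\big(\sqrt{V_i(0)}+\|\tau_{h,i}\|_{2,t}\big).
\end{multline}
The closed loop is locally Lipschitz in the past trajectory, so it has a unique maximal solution. The bounds (\ref{E}) and (\ref{energy}) hold as long as this solution exists, and they exclude finite escape.

\emph{1) Consensus.} By (\ref{energy}), $s_i\in\Lp_2\cap\Lp_\infty$ and $\Delta\vartheta_i\in\Lp_\infty$. By Lemma 2, $E$ is bounded, and hence so are $Y_i$ and $C_i$. Equation (\ref{s}) then shows that $\dot s_i$ is the sum of a bounded function and a square-integrable one. Thus $s_i$ is uniformly continuous, and Barbalat's lemma gives $s_i\to0$. By Lemma 2, $E\to0$.

\emph{2) Gain to the velocity.} Young's convolution inequality and (\ref{E}) give $\|\dot y\|_{p,t}\le c(E_0+\|\mu\|_{p,t})$. We have $\|\mu\|_{p,t}\le c\|s\|_{p,t}$, always for $p=\infty$ and under (\ref{regular}) for $p=2$. Now apply (\ref{energy}).

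\emph{3) Gain to the position.} We choose the motion first and calculate the torque afterwards. For $\epsilon\in(0,1]$, prescribe
\begin{equation}\label{drag}
\ddot q_\kappa+\alpha\dot q_\kappa=\alpha\epsilon v
\end{equation}
so that $q_\kappa(t)-\epsilon tv$ converges. Keep all the closed-loop equations except (\ref{s}) for $i=\kappa$, which now defines the input $\tau_{h,\kappa}$. By uniqueness, this input produces the prescribed motion.

By (\ref{drag}), $\xi$ satisfies (\ref{net}) with the weights $w_{\kappa j}$ replaced by zero and $s_\kappa$ replaced by the constant $\alpha\epsilon v/\lm$. Deleting the edges that leave $\kappa$ keeps $\kappa$ a root, so Lemma 2 applies to this modified network. As in part 1), its function $E$ is bounded and $s_j\to0$ for $j\ne\kappa$. The actual $z_\kappa$ obeys (\ref{z}) with the original weights, namely
\begin{equation}\label{filter}
\dot z_\kappa=-\lm z_\kappa+(\lm-\alpha)\dot q_\kappa+(\F\xi)_\kappa .
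\end{equation}
This filter is stable because $\lm>0$, and its input is at most $cE$ in norm. Hence the motion exists for all time and $\tau_{h,\kappa}$ is locally bounded.

The modified network and (\ref{filter}) are linear. Split their solution into the response to $\epsilon v$ and the response to the initial data and the signals $s_j$, $j\ne\kappa$. The first response is proportional to $\epsilon$ and parallel to $v$. Applying Lemma 2 and (\ref{filter}) to each response, we obtain
\begin{gather}
s_\kappa=\epsilon\phi(t)v+o(1),\qquad|y-\epsilon tv|\le c\epsilon+o(t)\label{resp}\\
|\dot q_\kappa|+|z_\kappa|+|\dot z_\kappa|+|\dot s_\kappa|\le c\epsilon+o(1)\nonumber
\end{gather}
where $c$ and the bounded scalar function $\phi$ do not depend on $\epsilon$. The $o$-terms refer to $t\to\infty$ with $\epsilon$ fixed. From rest, those in (\ref{resp}) through (\ref{torque}) vanish identically, since (\ref{energy}) then gives $s_j\equiv0$ for $j\ne\kappa$.

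By Property 4, $|Y_\kappa-G_\kappa(q_\kappa)|\le c\epsilon+o(1)$. Integrating the adaptation law gives $|\Delta\vartheta_\kappa|\le c\epsilon^2t+c\epsilon|J(t)|+o(t)$, where
\[
J(t)=\int_0^t\phi(\sigma)\,G_\kappa(q_\kappa(\sigma))^Tv\,d\sigma .
\]
Substitution into (\ref{s}) yields
\begin{equation}\label{torque}
|\tau_{h,\kappa}(t)|\le c\epsilon\,\big(1+\epsilon t+|J(t)|\big)+o(t).
\end{equation}

If $v$ is gravity-free, then $J=0$. In general, $J(t)=o(t)$ for almost every $\epsilon$, by a classical argument from the strong law of large numbers. Let $F(t,\epsilon)=\int_0^t\phi(\sigma)e^{\mathrm i\epsilon\sigma}d\sigma$. Plancherel's identity gives $\int_{\mathbb R}|F(t,\epsilon)|^2d\epsilon\le ct$, so $\sum_{\ell\ge1}\ell^{-4}|F(\ell^2,\epsilon)|^2$ is finite for almost every $\epsilon$. For such $\epsilon$ we have $F(t,\epsilon)=o(t)$, because $F$ changes by at most $c\ell$ between $\ell^2$ and $(\ell+1)^2$. Since $q_\kappa-\epsilon tv$ has a limit $\bar q$, Assumption 2 gives
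\[
J=A(\bar q)\,\mathrm{Re}\,F+B(\bar q)\,\mathrm{Im}\,F+o(t)=o(t).
\]

For these $\epsilon$, (\ref{resp}) and (\ref{torque}) imply
\begin{align*}
\|y\|_{2,t}&=(\epsilon+o(1))\sqrt{t^3/3}\\
\|\tau_{h,\kappa}\|_{2,t}&\le(c\epsilon^2+o(1))\sqrt{t^3/3}.
\end{align*}
A finite $\Lp_2$-gain $\gamma$ would thus satisfy $1\le c\gamma\epsilon$ for arbitrarily small $\epsilon$, which is impossible.

Finally, let $v$ be gravity-free and let the network start at rest. For any $R>0$, at time $t=R/\epsilon$ we have
\[
|y(t)-Rv|\le c\epsilon,\qquad\|\tau_{h,\kappa}\|_{2,t}^2\le c\epsilon R(1+R)^2 .
\]
Letting $\epsilon\to0$, we see that any distance can be covered with arbitrarily little input energy. Hence the energy-to-peak gain is infinite. \eop

\emph{Remark 2:} Part 1) contains the consensus assertion of \cite[Theorem~4]{Wang}. The choices $h=0$ and $n=1$ give the convergence assertions of Theorems 3 and 2 of that paper, respectively, and also their manipulability assertions under Assumption 2.

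\emph{Remark 3:} The count of integrators in \cite{Wang} rests on two finite $\Lp_2$-gains, from $\tau_h$ to $s$ and from $\lm s+\dot s$ to $\dot\xi$. Both hold here for all bounded delays and without Assumption 2. The first is (\ref{energy}), and the second follows from Lemma 1 with $x=\xi$, since $|\dot x|\le dD+|u|$. They cannot simply be composed, because differentiation is unbounded on $\Lp_2$. We have not determined whether regularity can be dropped from the $\Lp_2$ statement in part 2). The $\Lp_p$ estimate for a differentiated input in \cite[Lemma~1]{Wang} likewise assumes $\dot T_{ij}\le\text{const}<1$.

\section{Application to Bilateral Teleoperation}

A teleoperator is the case $n=2$ with $K_1=K_2=K$ and constant weights $w_{12}=w_{21}=\lambda>0$. The operator exerts $\tau_1^*=\tau_{h,1}$, and the remote robot exerts $\tau_2^*=-\tau_{h,2}$ on its environment. Both robots are roots. Under Properties 1--4, Theorem 1 therefore gives position synchronization in free motion for all bounded measurable delays. If the handled robot satisfies Assumption 2, the $\Lp_2$-gain to the position is infinite, with degree one when the delays are regular.

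Static torque reflection follows as in \cite[Theorem~5]{Wang}. Suppose that $q_i$ and $z_i$ are constant, that the Coriolis terms vanish at zero velocity as usual, and that the gravity estimates are exact. Then (\ref{s}) gives $Ks_i=\tau_{h,i}$, and (\ref{z}) gives $\lm s_1=\lambda\alpha(q_1-q_2)=-\lm s_2$. Hence
\[
\tau_1^*=\tau_2^*=\frac{\lambda\alpha}{\lm}K(q_1-q_2).
\]

\section{A Network With Finite Manipulability}

We now show that Assumption 2 cannot simply be omitted. Consider two unit masses on vertical rails,
\[
\ddot q_i+g_0=\tau_i+\tau_{h,i},\qquad Y_i=[\dot\zeta,\ 1],\qquad\vartheta_i=[1,\ g_0]^T .
\]
Take $\alpha=\lm=K_i=1$, $\Gamma_i=I$, $w_{21}=1$, $w_{12}=0$, and no delay. Properties 1--4 and all the hypotheses of \cite[Theorem~4]{Wang} hold, and system 1 is the root. Let the network start at rest at the origin, and let the operator act on system 1.

Equation (\ref{z}) gives $\dot z_1=-z_1$, so $z_1\equiv0$ and $s_1=\dot q_1$. The adaptation law then gives $\Delta\vartheta_1=[0,\ -q_1]^T$. By (\ref{energy}), $s_2\equiv0$, so $\dot\xi_2=\xi_1-\xi_2$, whose solution is $\xi_2=q_1$. Together with (\ref{s}), this yields, exactly and for every input,
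\[
\ddot q_1+\dot q_1+q_1=\tau_{h,1},\qquad\dot q_2=q_1-q_2 .
\]
With output $y=(q_1+q_2)/2$, this linear system is exponentially stable and strictly proper. Its $\Lp_2$, $\Lp_\infty$, and energy-to-peak gains are all finite, contrary to the second assertion of \cite[Theorem~4]{Wang}. The gravity estimate integrates the velocity and thereby acts as a spring that returns the network to its starting point.

\section{Conclusion}

In this paper, we have derived the consensus theorem of \cite{Wang} from the Slotine--Li energy inequality and a single monotonicity estimate, for uniformly jointly rooted graphs, bounded measurable delays, and regressors bounded in the configuration. The same estimate, applied with the handled root system as a leader, shows that the $\Lp_2$-gain to the position is infinite under Assumption 2, with degree one for regular delays. Some condition on the gravity regressor is needed, since adaptation can otherwise mistake the operator's torque for weight and cancel it.

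\begin{thebibliography}{17}

\bibitem{AS}
R.~J. Anderson and M.~W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Transactions on Automatic Control}, vol.~34, no.~5, pp. 494--501, 1989.

\bibitem{NS}
G.~Niemeyer and J.-J.~E. Slotine, ``Stable adaptive teleoperation,'' \emph{IEEE Journal of Oceanic Engineering}, vol.~16, no.~1, pp. 152--162, 1991.

\bibitem{Nuno}
E.~Nu\~no, L.~Basa\~nez, R.~Ortega, and M.~W. Spong, ``Position tracking for non-linear teleoperators with variable time delay,'' \emph{The International Journal of Robotics Research}, vol.~28, no.~7, pp. 895--910, 2009.

\bibitem{APT}
A.~Abdessameud, I.~G. Polushin, and A.~Tayebi, ``Synchronization of Lagrangian systems with irregular communication delays,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~1, pp. 187--193, 2014.

\bibitem{Wang}
H.~Wang, ``Towards manipulability of interactive Lagrangian systems,'' arXiv:1806.06723, 2018.

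\bibitem{MPA}
U.~M\"unz, A.~Papachristodoulou, and F.~Allg\"ower, ``Consensus in multi-agent systems with coupling delays and switching topology,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, no.~12, pp. 2976--2982, 2011.

\bibitem{WRC}
H.~Wang, W.~Ren, and C.~C. Cheah, ``A differential-cascaded paradigm for control of nonlinear systems,'' arXiv:2012.14251, 2020.

\bibitem{Moreau}
L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.

\bibitem{SJ}
G.~Shi and K.~H. Johansson, ``Robust consensus for continuous-time multiagent dynamics,'' \emph{SIAM Journal on Control and Optimization}, vol.~51, no.~5, pp. 3673--3691, 2013.

\bibitem{PC20}
A.~V. Proskurnikov and G.~C. Calafiore, ``New results on delay robustness of consensus algorithms,'' arXiv:2009.02714, 2020.

\bibitem{PC23}
A.~V. Proskurnikov and G.~C. Calafiore, ``Delay robustness of consensus algorithms: Continuous-time theory,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, no.~9, pp. 5301--5316, 2023.

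\bibitem{Mei}
J.~Mei, ``Distributed consensus for multiple Lagrangian systems with parametric uncertainties and external disturbances under directed graphs,'' arXiv:1907.10897, 2019.

\bibitem{WLJ}
H.~Wang, Y.~Li, and T.~Jiang, ``Bilateral control of teleoperators with closed architecture and time-varying delay,'' arXiv:2106.12470, 2021.

\bibitem{SHV}
M.~W. Spong, S.~Hutchinson, and M.~Vidyasagar, \emph{Robot Modeling and Control}. New York: Wiley, 2006.

\bibitem{CMA}
M.~Cao, A.~S. Morse, and B.~D.~O. Anderson, ``Reaching a consensus in a dynamically changing environment: A graphical approach,'' \emph{SIAM Journal on Control and Optimization}, vol.~47, no.~2, pp. 575--600, 2008.

\bibitem{SL}
J.-J.~E. Slotine and W.~Li, ``On the adaptive control of robot manipulators,'' \emph{The International Journal of Robotics Research}, vol.~6, no.~3, pp. 49--59, 1987.

\end{thebibliography}

\end{document}
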